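# Computing Optimal Nash Equilibria in Multiplayer Games with Few Bilinear Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

A Nash equilibrium (NE) that optimizes a given objective can be found by solving a mixed-integer bilinear program whose feasible strategy profiles are exactly the NEs. For normal-form games with $n\ge3$ players and $m\ge2$ actions each, the algorithm CRM of Zhang, An, and Subrahmanian builds such a program with $O((n\log n)m^{n-1})$ bilinear terms. No choice of correlation plans in their framework uses fewer than $nm^{n-1}$. We give a program with
$$O\big(\min\{m^{\lceil n/2\rceil}+nm^{\lfloor n/2\rfloor},\ \sqrt{nm^{n+1}}\}\big)$$
bilinear terms, the same binary variables, and a relaxation at least as tight as that of CRM. We also prove lower bounds for all programs that represent the whole set of NEs exactly, however many linear constraints and integer variables they use. Together, these results show that the worst-case number of bilinear terms is $\Theta(m^{\lceil n/2\rceil})$ for every fixed $n\ge3$, and $\Theta(\sqrt{nm^n})$ for every fixed $m\ge2$.

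## 1 Introduction

A game can have many Nash equilibria, and they can differ widely in quality. One therefore often wants the best NE for an objective such as social welfare or the payoff of a team. This is NP-hard even with two players [4], where it can be written as a mixed-integer linear program [16]. With more players, expected payoffs are products of several strategies, and the program acquires bilinear terms. Global solvers relax these terms and branch on their factors, so their number is a basic measure of a formulation.

This paper studies how many bilinear terms are needed. Zhang, An, and Subrahmanian [20] organize the products by *correlation plans*, which are distributions over the joint actions of subsets of players. Their algorithm CRM uses $O(n\log n)$ plans and $O((n\log n)m^{n-1})$ bilinear terms [20, Theorem 4 and Section 3.4]. A known construction from message passing [10] removes the logarithm. However, every program in this framework contains a plan for the opponents of each player, and these plans alone cost $nm^{n-1}$ terms.

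We avoid this cost with an algorithm called **SPC**, which **S**plits the **P**layers into two groups and **C**ontracts each payoff table with the plan of one group before multiplying by the other. When $n$ is large, its number of bilinear terms is roughly the square root of that of CRM. It keeps the same $nm$ binary variables, and its relaxation is contained in that of CRM. For example, the count falls from order $m^3$ to order $m^2$ with four players, and from order $m^5$ to order $m^3$ with six.

We then show that, when either $n$ or $m$ is fixed, no exact formulation of the set of NEs is asymptotically better in the worst case. The lower bounds allow the program to depend on the payoffs in any way and to define its auxiliary variables implicitly. Our main result is Theorem 6. All our bounds concern the size and strength of formulations, not the running time of a solver.

## 2 Preliminaries

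A game $G$ has players $N=\{1,\dots,n\}$, action sets $A_i=\{0,\dots,m-1\}$, and payoffs $u_i:A_N\to\mathbb R$, where $A_S=\prod_{i\in S}A_i$. Throughout, $n\ge3$ and $m\ge2$. We write $-i=N\setminus\{i\}$, and $0_S$ for the all-zero joint action of $S$. The smallest and largest payoffs are $U_{\min}$ and $U_{\max}$. For a mixed profile $x=(x_1,\dots,x_n)$, let
$$u_i(a_i,x_{-i})=\sum_{a_{-i}}u_i(a_i,a_{-i})\prod_{j\ne i}x_j(a_j).$$
The profile is an NE if every action played with positive probability maximizes this quantity for its player.

Following [16, 20], take variables $x_i(a_i)\ge0$, $b_{i,a_i}\in\{0,1\}$, and $v_i,v_i(a_i)\in[U_{\min},U_{\max}]$, subject to
$$\sum_{a_i}x_i(a_i)=1,\qquad x_i(a_i)\le1-b_{i,a_i},\qquad 0\le v_i-v_i(a_i)\le b_{i,a_i}(U_{\max}-U_{\min}).\tag{1}$$
If $v_i(a_i)=u_i(a_i,x_{-i})$ for all $i$ and $a_i$, then Eq. (1) can be satisfied exactly when $x$ is an NE. In that case $v_i$ is player $i$'s expected payoff. The objective $g$ is a linear function of the strategies and expected payoffs.

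**Definition 1.** A *program with $k$ bilinear terms* has finitely many real variables, some of which may be required to be integers. Its constraints are finitely many linear equations and weak inequalities with real coefficients, and $k$ equations $\alpha_j\beta_j=\gamma_j$ between variables, not necessarily distinct. It is *exact* for $G$ if its feasible set projects onto the set of NEs of $G$. Let $B(n,m)$ be the least $k$ such that every game with $n$ players and $m$ actions each has an exact program with at most $k$ bilinear terms.

Any mixed-integer quadratically constrained program containing $k$ distinct products of variables can be put in this form.

We also recall CRM. A *binary collection* is a family of proper subsets of $N$, each of size at least two, that contains every $-i$. Each member must be the disjoint union of two children, which are members or singletons. For each member $S$, CRM has a distribution $x_S$ on $A_S$, and it equates each entry of $x_S$ with the product of the corresponding entries of its children. It also requires the marginals of $x_S$ on its children and on single players to equal their plans. The remaining constraints are Eq. (1) and
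$$v_i(a_i)=\sum_{a_{-i}}u_i(a_i,a_{-i})\,x_{-i}(a_{-i}),\tag{2}$$
where $x_{-i}$ now denotes the plan of $-i$.

## 3 Computing Optimal Nash Equilibria with Few Bilinear Terms

Section 3.1 presents the program and Section 3.2 compares its relaxation with that of CRM. Section 3.3 counts its bilinear terms, and Section 3.4 gives the lower bounds. Proofs are in the appendices.

### 3.1 A Transformation Based on Splitting

The equilibrium conditions use only $nm$ expected payoffs, so it is unnecessary to compute the probability of every joint action of the opponents.

**Example 1.** With four players, compute the product plans $x_{\{1,2\}}$ and $x_{\{3,4\}}$. Then
$$u_1(a_1,x_{-1})=\sum_{a_2}x_2(a_2)\Big[\sum_{a_3,a_4}u_1(a_1,a_2,a_3,a_4)\,x_{\{3,4\}}(a_3,a_4)\Big].$$
The bracket is linear in $x_{\{3,4\}}$, so all payoffs of player 1 cost $m^2$ further products. The other players are symmetric. The total is $6m^2$, compared with at least $4m^3$ for a binary collection.

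In general, fix an integer $1\le\ell\le n/2$. Cover $N$ by $\lceil n/\ell\rceil$ groups of exactly $\ell$ players, which may overlap. Assign each player $i$ a group $L(i)\ni i$, and put
$$S(i)=L(i)\setminus\{i\},\qquad R(i)=N\setminus L(i).$$

We introduce one distribution $x_N$ and define every plan that we use, including each $x_i$ and $x_{-i}$, as its marginal:
$$x_N\ge0,\qquad\sum_a x_N(a)=1,\qquad x_S(a_S)=\sum_{a_{N\setminus S}}x_N(a_S,a_{N\setminus S}).\tag{3}$$
We do not require $x_N$ to be a product distribution. Independence is imposed only inside each group and inside its complement. For each such set $\{j_1<\dots<j_s\}$ and each $1\le r<s$, let $P=\{j_1,\dots,j_r\}$ and $j=j_{r+1}$, and require
$$x_{P\cup\{j\}}(a_P,a_j)=x_P(a_P)\,x_j(a_j)\qquad\forall a_P\ne0_P,\ a_j\ne0.\tag{4}$$
Finally, for each $i$ and $a_i$, with $S=S(i)$ and $R=R(i)$, require
$$w_i(a_i,a_S)=\sum_{a_R}\big(u_i(a_i,a_S,a_R)-u_i(a_i,0_S,a_R)\big)x_R(a_R)\qquad\forall a_S\ne0_S,\tag{5a}$$
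$$p_i(a_i,a_S)=x_S(a_S)\,w_i(a_i,a_S)\qquad\forall a_S\ne0_S,\tag{5b}$$
$$v_i(a_i)=\sum_{a_R}u_i(a_i,0_S,a_R)\,x_R(a_R)+\sum_{a_S\ne0_S}p_i(a_i,a_S).\tag{5c}$$
When $\ell=1$, the set $S$ is empty and Eqs. (5a) and (5b) are absent. SPC solves
$$\max\ g\qquad\text{s.t. Eqs. (1)–(5)}.\tag{6}$$

**Theorem 1.** *For every game and every $1\le\ell\le n/2$, Program (6) is exact, and its variables $v_i$ and $v_i(a_i)$ equal the true expected payoffs. Hence its optimal solutions give optimal NEs.*

### 3.2 The Strength of the Relaxation

Using fewer bilinear terms could weaken the relaxation. Equation (2) prevents this. It is not needed for exactness, but it ties all expected payoffs to the single distribution $x_N$.

The relaxation of CRM replaces each equation $\alpha\beta=\gamma$ by the McCormick inequalities $\max\{0,\alpha+\beta-1\}\le\gamma\le\min\{\alpha,\beta\}$. For SPC we simply delete Eqs. (4) and (5b). Adding McCormick inequalities would only shrink this relaxation. We compare the two in their common variables $(x_1,\dots,x_n,v,b)$. The variables $b$ may be binary in both, or relaxed to $[0,1]$ in both.

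**Theorem 2.** *For every game, every $\ell$, and every binary collection, the relaxation of SPC is contained in that of CRM. For every $n$ and $m$, there is a game in which the inclusion is strict for all these choices.*

### 3.3 Complexity

Let $c_s=m^s-1-s(m-1)$. Equation (4) has $c_s$ bilinear terms for a set of $s$ players, so Program (6) has at most
$$\kappa(\ell)=\lceil n/\ell\rceil\,(c_\ell+c_{n-\ell})+n(m^\ell-m)\tag{7}$$
bilinear terms. Already $\kappa(1)=nc_{n-1}<nm^{n-1}$. The main saving comes from balancing the cost $m^{n-\ell}$ of the plans against the cost $nm^\ell$ of the payoffs.

**Theorem 3.** *For one of $\ell=\lfloor n/2\rfloor$ and $\ell=\lfloor(n+1-\log_mn)/2\rfloor$, Program (6) has at most*
$$\min\Big\{6m^{\lceil n/2\rceil}+nm^{\lfloor n/2\rfloor},\ 11\sqrt{nm^{n+1}}\Big\}$$
*bilinear terms. It has $nm$ binary variables and $O(nm^n)$ nonzero coefficients, which is linear in the number of payoffs.*

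### 3.4 The Minimum Number of Bilinear Terms

We now consider all exact programs. After projection, and locally on a face, the linear constraints of a program with $k$ bilinear terms reduce to an affine subspace described by $O((k+nm)^2)$ numbers. We construct games whose equilibria locally encode $\Omega(nm^n)$ independent numbers.

**Theorem 4.** *For all $n\ge4$ and $m\ge2$, there is a game with rational payoffs for which every exact program has at least*
$$\tfrac16\sqrt{nm^n}-\tfrac13nm$$
*bilinear terms.*

For fixed odd $n$, this count falls short of Theorem 3 by a factor of order $\sqrt m$. Closing the gap takes more work, because a program can specify its auxiliary variables through singular equations and need not compute them in any order. We approximate such a program by nonsingular systems with $3k$ products. We then show that the relevant Taylor coefficients of their solutions depend on few parameters.

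**Theorem 5.** *For all odd $n\ge3$ and all $m\ge3$, there is a game with rational payoffs for which every exact program has at least*
$$\frac1{3\cdot2^n}\Big\lfloor\frac{m-1}2\Big\rfloor^{(n+1)/2}$$
*bilinear terms.*

Theorem 3 matches Theorem 4 when $m$ is fixed or $n$ is fixed and even. It matches Theorem 5 when $n$ is fixed and odd. This proves our main result.

**Theorem 6.** *For every fixed $n\ge3$,*
$$B(n,m)=\Theta\big(m^{\lceil n/2\rceil}\big)\quad\text{as }m\to\infty.$$
*For every fixed $m\ge2$,*
$$B(n,m)=\Theta\big(\sqrt{nm^n}\big)\quad\text{as }n\to\infty.$$
*The constants depend only on the fixed parameter, and SPC attains both orders.*

## 4 Comparison of Program Sizes

Table 1 evaluates Eq. (7) on game sizes used in [20]. The first two columns of counts are from Table 3 of that paper. The third is a lower bound for every binary collection.

**Table 1: Numbers of bilinear terms.**

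| $(n,m)$ | All proper subsets | CRM | $nm^{n-1}$ | SPC, at most | $\ell$ |
|---|---|---|---|---|---|
| (3, 17) | 867 | 867 | 867 | **768** | 1 |
| (4, 5) | 650 | 575 | 500 | **144** | 2 |
| (5, 3) | 765 | 459 | 405 | **102** | 2 |
| (6, 3) | 3348 | 1620 | 1458 | **224** | 3 |
| (7, 2) | 2044 | 564 | 448 | **87** | 3 |
| (8, 2) | 6288 | 1172 | 1024 | **138** | 3 |
| (9, 2) | 19152 | 2512 | 2304 | **237** | 3 |

The gap widens in larger games. For $(6,10)$, every binary collection needs at least 600,000 terms, while $\kappa(3)=9828$. With three players the order remains $m^2$, which Theorem 5 shows to be unavoidable.

## 5 Related Work

Ganzfried [8] extended the two-player program of [16] by introducing variables for products of action probabilities. Fischer and Gupte [7] study multilinear formulations. The closest work to ours is [20], from which we take correlation plans and their marginal relations. Recent work shares intermediate products and tightens variable bounds in sequence-form programs [9], and minimizes the size of recursive McCormick linearizations [15]. These reformulations represent the monomials individually, whereas Eq. (5) multiplies payoff-dependent linear combinations of them.

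Binary collections correspond to the leave-one-out structures used in message passing, whose minimum size is $3n-6$ by He, Cai, and Zhou [10]. The sets $\{1,\dots,j\}$, $\{j,\dots,n\}$, and $-j$, for $2\le j\le n-1$, attain this size. Thus the order $n\log n$ in [20, Theorem 4] is a valid upper bound but is not the minimum. This collection still has $\Theta(nm^{n-1})$ bilinear terms.

The splitting behind Eq. (5) is the baby-step giant-step idea of Paterson and Stockmeyer [14]. Lovett [13] gives a multivariate version, and square-root lower bounds for arithmetic circuits are classical [11, 14]. Omitting products implied by linear equations, as in Eq. (4), follows [12]. The plan $x_N$ is a lifting of the kind used in the reformulation-linearization technique [17].

Circuit lower bounds do not apply directly to programs, which have existentially quantified variables and describe only the equilibrium set. Our proofs nevertheless draw on earlier ideas. Datta [5] encodes polynomial systems by indifference conditions, and Bürgisser and Lickteig [3] study the complexity of testing generic polynomial equations. Bürgisser [2] uses perturbation to pass from checking a graph to approximately computing the function. Lemma 4 uses Taylor truncation as in [18] and a cut at the middle degree as in [19].

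## 6 Limitations

We report no solver experiments. Fewer bilinear terms and a tighter initial relaxation do not guarantee a faster search, and Program (6) has $m^n$ continuous variables in $x_N$.

The lower bounds are for the worst case and use games with infinitely many NEs. They concern programs that represent every NE, as CRM does. They do not cover approximate formulations or programs tailored to one objective.

When $n$ and $m$ grow together, Theorems 3 and 4 determine $B(n,m)$ only within a factor $O(\sqrt m)$. We leave this gap open.

## 7 Conclusion

Contracting payoffs before multiplying reduces the exponent of $m$ in the number of bilinear terms from $n-1$ to $\lceil n/2\rceil$, without weakening the relaxation. When the number of players or the number of actions is fixed, SPC has the best possible worst-case order among all exact mixed-integer bilinear formulations.

# Appendix

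## A Proofs for the Algorithm

**Proof of Theorem 1.** Take a feasible solution. For $P$ and $j$ as in Eq. (4), consider the matrix with entries
$$x_{P\cup\{j\}}(a_P,a_j)-x_P(a_P)x_j(a_j).$$
By Eq. (3), all its row and column sums are zero. By Eq. (4), it vanishes outside row $0_P$ and column $0$. Hence it is zero. By induction along each chain, the plans of all groups and their complements are products of the players' strategies. The same holds for $x_{S(i)}$, which is a marginal of $x_{L(i)}$.

Since the entries of $x_S$ sum to one, Eq. (5) gives
$$v_i(a_i)=\sum_{a_S,a_R}u_i(a_i,a_S,a_R)\,x_S(a_S)\,x_R(a_R)=\sum_{a_{-i}}u_i(a_i,a_{-i})\prod_{j\ne i}x_j(a_j).$$
Equation (1) now shows that the profile is an NE with expected payoffs $v_i$.

Conversely, given an NE, let $x_N$ be its product distribution and let $v$ consist of its expected payoffs. Set $b_{i,a_i}=1$ exactly when $x_i(a_i)=0$, and define $w$ and $p$ by Eqs. (5a) and (5b). All constraints hold. ∎

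**Proof of Theorem 2.** Given a point in the relaxation of SPC, define every plan of CRM as the corresponding marginal of $x_N$. The marginal relations and Eqs. (1) and (2) hold. The McCormick inequalities hold for any distribution and its marginals, since
$$\max\{0,\Pr(E)+\Pr(E')-1\}\le\Pr(E\cap E')\le\min\{\Pr(E),\Pr(E')\}$$
for all events $E,E'$. This proves the inclusion.

For strictness, let $u_i(a)=1$ if $\sum_{j\ne i}a_j$ is odd, and $u_i(a)=0$ otherwise. Let every $x_i$ be uniform on $\{0,1\}$, every $v$-variable equal 1, and $b=0$.

This point is in the relaxation of CRM. Take $x_{-i}$ uniform on the binary vectors of odd sum, and every smaller plan uniform on all binary vectors. These plans are consistent because all proper marginals of $x_{-i}$ are uniform on binary vectors.

In SPC, Eqs. (2) and (3) would force $x_N$ to be supported on binary profiles with $\sum_{j\ne i}a_j$ odd for every $i$. All coordinates of such a profile are equal, and they are not zero. This contradicts $x_1(0)=1/2$. ∎

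**Proof of Theorem 3.** A chain on $s$ players has $\sum_{r=1}^{s-1}(m^r-1)(m-1)=c_s\le m^s$ products. Equation (5b) has $nm(m^{\ell-1}-1)$ products. This proves Eq. (7) and gives
$$\kappa(\ell)\le2\lceil n/\ell\rceil m^{n-\ell}+nm^\ell.$$
For $\ell=\lfloor n/2\rfloor$ we have $\lceil n/\ell\rceil\le3$, which gives the first bound.

Now put $\lambda=(n-\log_mn)/2$ and $\ell=\lfloor\lambda+1/2\rfloor$. We have $\ell\ge1$ because $n-\log_2n\ge1$, and $\ell\le n/2$ because $2\ell<n+1$. Also $\ell\ge n/5$. This is immediate for $n\le5$, and for $n\ge6$ it follows from $\ell\ge(n-1-\log_2n)/2$ and $3n/5\ge1+\log_2n$. Since $|\ell-\lambda|\le1/2$, both $m^{n-\ell}$ and $nm^\ell$ are at most $\sqrt{nm^{n+1}}$. This gives the second bound.

Both choices have at most five groups, so they use $O(n)$ marginals. Each marginal takes $O(m^n)$ nonzero coefficients to define. Equations (2) and (5) take $O(m^n)$ per player. ∎

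## B Proofs of the Lower Bounds

### B.1 Common Tools

We use the following standard facts about semialgebraic sets [1, 6].

- **(F1)** Sets defined by first-order formulas over the ordered field $\mathbb R$ are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(F2)** Semialgebraic maps do not increase dimension, and they preserve it if their fibers are finite. A countable semialgebraic set is finite. For nonempty semialgebraic $W$, we have $\dim\overline W=\dim W$ and $\dim(\overline W\setminus W)<\dim W$.
- **(F3)** A semialgebraic subset of $\mathbb R^D$ either has interior, or has dimension below $D$ and is null and nowhere dense. In particular, if countably many semialgebraic sets cover a set with interior, one of them has interior.
- **(F4)** For each finite $d$, a semialgebraic map on an open subset of $\mathbb R^D$ is $C^d$ outside a relatively closed semialgebraic set of dimension below $D$. A semialgebraic function of $\varepsilon>0$ has a limit in $[-\infty,\infty]$ as $\varepsilon\to0$.

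We describe a profile by the coordinates $s_{j,a}=x_j(a)$ for $1\le a\le m-1$, and use the convention $s_{j,0}=1$. Suppose that, for each $i$ and each $a\ge1$, the polynomial $f_{i,a}$ is a linear combination of the monomials $\prod_{j\ne i}s_{j,a_j}$. Give player $i$ payoff zero for action $0$. For action $a\ge1$, give her the value of $f_{i,a}$ at the opponents' pure profile. Her expected payoff from $a$ is then $f_{i,a}(s)$. Thus a totally mixed profile is an NE of this game exactly when every $f_{i,a}$ vanishes.

The first lemma removes the integer variables and inequalities. Consider a space with coordinates $(y,z,\alpha,\beta,\gamma)$, where $\alpha,\beta,\gamma\in\mathbb R^k$, and let
$$Q=\{\alpha_j\beta_j=\gamma_j\text{ for all }j\}.$$
An affine subspace $\Lambda$ and an open box $O$ in this space *describe* a map $\varphi:Y\to Z$ if:

- every point of $\Lambda\cap Q\cap O$ has $y\in Y$ and $z=\varphi(y)$; and
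- the projection of $\Lambda\cap Q\cap O$ to $y$ has interior.

**Lemma 1.** *Let $F$ be the projection to variables $(y,z)$ of the feasible set of a program with at most $k$ bilinear terms. Suppose that $Y\times Z$ is an open box and $F\cap(Y\times Z)$ is the graph of $\varphi:Y\to Z$. Then some pair $(\Lambda,O)$ describes $\varphi$.*

*Proof.* Add dummy terms so that there are exactly $k$. Fix the integer variables, for which there are countably many choices. The linear constraints then define a polyhedron. Its image under the linear map recording $(y,z,\alpha,\beta,\gamma)$ is a polyhedron $\Pi$. The set $F$ is the union of the projections of the sets $\Pi\cap Q$.

Each $\Pi$ is the union of the relative interiors of its finitely many faces, and each relative interior is open in its affine hull. So the part of $\Pi$ over $Y\times Z$ is a countable union of sets $\Lambda\cap O$, with $\Lambda$ affine and $O$ an open box. The $y$-projections of all the resulting sets $\Lambda\cap Q\cap O$ cover $Y$. By (F3), one has interior. ∎

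### B.2 Proof of Theorem 4

**Step 1: A family of games.** Let $\mathcal M$ be the set of monomials $\prod_{j\in N}s_{j,a_j}$ with $a_1\ne a_2$. For $i\ge4$, let $\mathcal M_i$ consist of those with $a_i=0$, so that $|\mathcal M_i|=(m-1)m^{n-2}$. Players 1, 2, and 3 have zero payoffs. For $3\le j\le n-1$ and $1\le a\le m-1$, put
$$f_{j+1,a}=s_{j,a}-\prod_{l<j}s_{l,a}-\sum_{M\in\mathcal M_{j+1}}\theta_{j,a,M}\,M.\tag{8}$$
This polynomial does not involve player $j+1$, so it defines a game $G_\theta$. The number of parameters is
$$\Delta=(n-3)(m-1)^2m^{n-2}\ge nm^n/16.$$

Let $y=(s_1,s_2,s_n)$ and $z=(s_3,\dots,s_{n-1})$. At $\theta=0$, the polynomials (8) vanish exactly when
$$s_{j,a}=(s_{1,a}s_{2,a})^{2^{j-3}}\qquad(3\le j\le n-1),\tag{9}$$
and their Jacobian in $z$ is triangular with unit diagonal. Setting every coordinate of $y$ to $1/(2m)$ gives a totally mixed solution.

Apply the analytic implicit function theorem at this solution. There are open boxes $\Theta\ni0$, $Y$, and $Z$ such that all profiles in $Y\times Z$ are totally mixed and, for $\theta\in\Theta$, the NEs of $G_\theta$ in $Y\times Z$ form the graph of a map $\varphi_\theta:Y\to Z$. This map is analytic and semialgebraic jointly in $(\theta,y)$.

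**Step 2: The equilibria determine $\theta$.** Substituting Eq. (9) into the member of $\mathcal M$ indexed by $(a_1,\dots,a_n)$ gives
$$s_{1,a_1}s_{2,a_2}s_{n,a_n}\prod_{c=1}^{m-1}(s_{1,c}s_{2,c})^{e_c},\qquad e_c=\sum_{3\le j\le n-1:\ a_j=c}2^{j-3}.$$
This monomial determines its index. The exponents of $s_n$ give $a_n$. The difference between the exponent vectors of $s_1$ and $s_2$ gives $a_1$ and $a_2$, because $a_1\ne a_2$. The numbers $e_c$ are then known, and their binary expansions give the remaining actions.

Hence the members of $\mathcal M$ are linearly independent on the graph of $\varphi_0$. Choose $|\mathcal M|$ points of $Y$ at which their evaluation matrix is nonsingular. After shrinking $\Theta$, continuity shows that they are independent on the graph of every $\varphi_\theta$.

Suppose that $\varphi_\theta$ and $\varphi_{\theta'}$ agree on a nonempty open set. By analyticity they agree on $Y$. Subtracting the two versions of Eq. (8) and using independence gives $\theta=\theta'$.

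**Step 3: Counting dimensions.** Fix $k$ and put $e=n(m-1)+3k$. An $r$-dimensional affine subspace of $\mathbb R^e$ is the graph of an affine map on some $r$ coordinates. So all affine subspaces are covered by finitely many charts, each with at most
$$\max_r\,(r+1)(e-r)\le(e+1)^2/4$$
parameters.

For one chart, let $W$ be the set of pairs $(\theta,\Lambda)$ such that $(\Lambda,O)$ describes $\varphi_\theta$ for some open box $O$. It is semialgebraic by (F1). By (F3), $O$ can always be replaced by a sub-box with rational endpoints. By Step 2, a fixed pair $(\Lambda,O)$ describes at most one $\varphi_\theta$. The fibers of $W$ over $\Lambda$ are therefore countable, hence finite, and (F2) gives $\dim W\le(e+1)^2/4$.

If the bound in the theorem is not positive, there is nothing to prove. Otherwise let $k$ be the largest integer below it. Then
$$e+1\le nm+3k<\tfrac12\sqrt{nm^n}\le2\sqrt\Delta.$$
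So the projections of the finitely many sets $W$ are nowhere dense in $\Theta$. Choose a rational $\theta$ outside them. By Lemma 1, $G_\theta$ has no exact program with at most $k$ bilinear terms. ∎

### B.3 Proof of Theorem 5

We need three lemmas. The first lets us differentiate a limit.

**Lemma 2.** *Let $Y$ be an open box. Let $f(y,\varepsilon)$ be semialgebraic on $Y\times(0,\varepsilon_0)$ and $C^d$ in $y$, and suppose that $f(y,\varepsilon)\to0$ as $\varepsilon\to0$ for every $y$. Then, on some open sub-box of $Y$, all $y$-derivatives of order at most $d$ tend pointwise to zero.*

*Proof.* It suffices to treat one first derivative $\partial_tf$, and then repeat finitely many times on smaller boxes. By (F4), $\partial_tf(y,\varepsilon)$ has a limit in $[-\infty,\infty]$ for each $y$. The set where the limit is nonzero is semialgebraic. It is covered by the semialgebraic sets
$$\{y:\ \pm\partial_tf(y,\varepsilon)>1/\nu\text{ for all }0<\varepsilon<1/\nu\},$$
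indexed by a sign and an integer $\nu>1/\varepsilon_0$.

If one of these had interior, it would contain a segment in direction $y_t$ of some length $\lambda>0$. The values of $f$ at its endpoints would differ by at least $\lambda/\nu$ for all small $\varepsilon$, although both tend to zero. So by (F3), the set where the limit is nonzero is nowhere dense. ∎

Call a $C^d$ map $\zeta$ near $y^0$ *$K$-generated at $y^0$* if there are $C^d$ functions $\sigma_1,\tau_1,\dots,\sigma_K,\tau_K$ vanishing at $y^0$ with the following property. Each $\sigma_l$, each $\tau_l$, and each component of $\zeta-\zeta(y^0)$ is a real linear combination of the coordinates of $y-y^0$ and the products $\sigma_1\tau_1,\dots,\sigma_K\tau_K$. Circular dependencies are allowed.

**Lemma 3.** *Suppose that $(\Lambda,O)$ describes a polynomial map $T$ using $k$ bilinear terms, and let $d\ge1$. Then there are a point $y^0$ and maps $\zeta^\varepsilon$, each $3k$-generated at $y^0$, whose derivatives of order at most $d$ at $y^0$ converge to those of $T$ as $\varepsilon\to0$.*

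*Proof.* **Step 1: Coordinates.** Let $y\in\mathbb R^D$. The $y$-projection of $\Lambda$ is an affine subspace with interior, so it is $\mathbb R^D$. Thus $\Lambda$ has affine coordinates $(y,\xi)$. If $\xi$ is empty, add a dummy coordinate. Now $z,\alpha_j,\beta_j,\gamma_j$ are affine functions of $(y,\xi)$. Put $q_j=\alpha_j\beta_j-\gamma_j$ and $q=(q_1,\dots,q_k)$.

Cover $\Lambda\cap O$ by countably many sets $Y'\times\{\|\xi-\xi^0\|<\rho\}$, where $Y'$ is an open box and $Y'\times\{\|\xi-\xi^0\|\le4\rho\}$ still lies in $\Lambda\cap O$. By (F3), we can choose one and shrink $Y'$ so that, for every $y\in Y'$:

- $q(y,\xi)=0$ for some $\xi$ with $\|\xi-\xi^0\|<\rho$; and
- whenever $q(y,\xi)=0$ and $\|\xi-\xi^0\|\le4\rho$, we have $z(y,\xi)=T(y)$.

**Step 2: A nonsingular approximation.** Define
$$H_\varepsilon(y,\xi)=\xi+\varepsilon^{-1}\sum_jq_j\nabla_\xi q_j.$$
The set of triples $(y,\varepsilon,\eta)$ for which $\eta$ is a critical value of $H_\varepsilon(y,\cdot)$ is semialgebraic. By Sard's theorem and Fubini's theorem, it is null. We can therefore fix $\eta$ with $\|\eta-\xi^0\|<\rho$ that is a regular value for all $(y,\varepsilon)\in Y'\times(0,1)$ outside a semialgebraic set $\Sigma$ of dimension at most $D$.

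Using (F1), select semialgebraically a minimizer $\xi(y,\varepsilon)$ of
$$\varepsilon^{-1}\|q(y,\xi)\|^2+\|\xi-\eta\|^2\qquad\text{over }\|\xi-\xi^0\|\le4\rho.$$
By Step 1, the minimum is below $4\rho^2$. Hence the minimizer is within $3\rho$ of $\xi^0$, so it is interior. At the minimizer,
$$H_\varepsilon=\eta,\qquad\|q\|^2<4\rho^2\varepsilon.\tag{10}$$
Put $\zeta^\varepsilon(y)=z(y,\xi(y,\varepsilon))$. For fixed $y$, every limit point of $\xi(y,\varepsilon)$ as $\varepsilon\to0$ is a zero of $q$ in the compact ball. Thus $\zeta^\varepsilon(y)\to T(y)$.

By (F4), enlarge $\Sigma$, keeping its dimension at most $D$, so that $\xi(y,\varepsilon)$ is $C^d$ near every point outside it. By (F2), the set $\overline\Sigma\cap\{\varepsilon=0\}$ has dimension below $D$. So some point $(y,0)$ with $y\in Y'$ is outside $\overline\Sigma$, and some open box $Y''\times(0,\varepsilon_0)$ avoids $\Sigma$. Apply Lemma 2 successively to the components of $\zeta^\varepsilon-T$. This gives a point $y^0\in Y''$ at which the required derivatives converge.

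**Step 3: Counting products.** Fix $\varepsilon<\varepsilon_0$ and let $\xi^*=\xi(y^0,\varepsilon)$. For a polynomial $\psi(y,\xi)$, write $\psi^*=\psi(y^0,\xi^*)$ and $\hat\psi=\psi-\psi^*$. Let $\mathcal A$ be the space of affine functions, and let $\mathcal P$ be the real span of the $3k$ products
$$\hat\alpha_j\hat\beta_j,\qquad\hat q_j\hat\alpha_j,\qquad\hat q_j\hat\beta_j.\tag{11}$$
Every element of $\mathcal P$ vanishes at $(y^0,\xi^*)$ together with its first derivatives.

We have $q_j\in\mathcal A+\mathcal P$. Also
$$q_j\alpha_j=\hat q_j\hat\alpha_j+\alpha_j^*q_j+q_j^*\hat\alpha_j\in\mathcal A+\mathcal P,$$
and likewise for $q_j\beta_j$. In the identity
$$q_j\nabla_\xi q_j=(q_j\alpha_j)\nabla_\xi\beta_j+(q_j\beta_j)\nabla_\xi\alpha_j-q_j\nabla_\xi\gamma_j,$$
the three gradients on the right are constant. So every component of $H_\varepsilon$ lies in $\mathcal A+\mathcal P$, and
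$$H_\varepsilon-\eta=J_y(y-y^0)+J_\xi(\xi-\xi^*)+(\text{a vector with entries in }\mathcal P),$$
where $J_y$ and $J_\xi$ are the Jacobians at $(y^0,\xi^*)$. The matrix $J_\xi$ is invertible because $(y^0,\varepsilon)\notin\Sigma$.

Now substitute $\xi=\xi(y,\varepsilon)$. The left side vanishes by Eq. (10). So each component of $\xi-\xi^*$ is a linear combination of the coordinates of $y-y^0$ and the products (11). The same then holds for $\hat\alpha_j$, $\hat\beta_j$, $\hat q_j$, and $\hat z$. Hence $\zeta^\varepsilon$ is $3k$-generated at $y^0$. ∎

Let $d=2h$ with $h\ge1$, and let $y$ consist of $d$ blocks of $\mu$ variables. Let $\mathbb A$ be the quotient of $\mathbb R[y]$ by all products of two variables from the same block, including squares. Its degree-$t$ part has dimension $\binom dt\mu^t$, and it vanishes in degrees above $d$. Its degree-$d$ part is the space of $d$-linear forms. We write $[\psi]_t$, $[\psi]_{\le h}$, and $[\psi]_{>h}$ for the parts of $\psi$ in the indicated degrees.

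**Lemma 4.** *For each $K$, there is a semialgebraic set $\mathcal V_K$ of $d$-linear maps $(\mathbb R^\mu)^d\to\mathbb R^\mu$, of dimension at most $2^{d+1}K\mu^h$, with the following property. Suppose that $\sigma_l,\tau_l$ $(l\le K)$ and $\zeta_a$ $(a\le\mu)$ are elements of $\mathbb A$ without constant terms, and each is a linear form plus a real linear combination of the products $\sigma_l\tau_l$. Then $([\zeta_a]_d)_{a\le\mu}\in\mathcal V_K$.*

*Proof.* Put
$$\bar\sigma_l=[\sigma_l]_{\le h},\qquad\bar\tau_l=[\tau_l]_{\le h},\qquad r_l=[\bar\sigma_l\bar\tau_l]_{>h},\qquad\pi_l=[\sigma_l\tau_l]_{>h}.$$
A product of two parts of degree above $h$ is zero in $\mathbb A$. Therefore
$$\pi_l=r_l+\bar\sigma_l[\tau_l]_{>h}+\bar\tau_l[\sigma_l]_{>h}.$$
Since $h\ge1$, each of $[\sigma_l]_{>h}$, $[\tau_l]_{>h}$, and $[\zeta_a]_{>h}$ is a real linear combination of $\pi_1,\dots,\pi_K$. Thus $\pi=r+J\pi$ for a matrix $J$ over $\mathbb A$ whose entries have no constant terms. As $J^{d+1}=0$, we obtain $\pi=(I+J+\dots+J^d)r$. Consequently,
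$$[\zeta_a]_d=\Big[\sum_{l=1}^K\Gamma_{a,l}\,[\bar\sigma_l\bar\tau_l]_{>h}\Big]_d\tag{12}$$
for some $\Gamma_{a,l}\in\mathbb A$. The parts of $\Gamma_{a,l}$ of degree at least $h$ contribute nothing, so we discard them.

Let $\mathcal V_K$ be the set of all values of the right side of Eq. (12), where $\bar\sigma_l,\bar\tau_l$ range over degrees $1,\dots,h$ and $\Gamma_{a,l}$ ranges over degrees $0,\dots,h-1$. This is the image of a polynomial map whose number of parameters is
$$2K\sum_{t=1}^h\binom dt\mu^t+\mu K\sum_{t=0}^{h-1}\binom dt\mu^t\le2^{d+1}K\mu^h.$$
The inequality uses $\sum_{t\le h}\binom dt+\sum_{t<h}\binom dt=2^d$. Now apply (F2). ∎

**Completing the proof.** Write $n=2h+1$, $d=2h$, and $\mu=\lfloor(m-1)/2\rfloor$. Let
$$y_i=(s_{i,1},\dots,s_{i,\mu})\quad(1\le i\le d),\qquad z=(s_{1,\mu+1},\dots,s_{1,2\mu}).$$
Let $T:(\mathbb R^\mu)^d\to\mathbb R^\mu$ be $d$-linear with all coefficients in $(0,1/m)$. These maps form an open set of dimension $\mu^n$. Define the game $G_T$ by
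$$f_{n,a}=z_a-T_a(y)\qquad(1\le a\le\mu),$$
with all other $f_{i,a}$ equal to zero.

Suppose that $G_T$ has an exact program with at most $k$ bilinear terms. Add linear equations setting every coordinate $s_{j,a}$ with $a\ge1$ outside $(y,z)$ to $1/m$. Put $Y=(0,1/m)^{d\mu}$ and $Z=(0,1/m)^\mu$. All resulting profiles over $Y\times Z$ are totally mixed, and $T(Y)\subseteq Z$. So the feasible pairs $(y,z)$ in $Y\times Z$ form the graph of $T$.

Lemmas 1 and 3 give a point $y^0$ and $3k$-generated maps $\zeta^\varepsilon$. Take Taylor polynomials of degree $d$ in the variables $y-y^0$, and pass to $\mathbb A$. This operation respects sums and products. By Lemma 4, the degree-$d$ part of each $\zeta^\varepsilon$ lies in $\mathcal V_{3k}$. These parts converge to the degree-$d$ Taylor part of $T$, which is $T$ itself. Hence $T\in\overline{\mathcal V_{3k}}$.

Finally, let $k$ be the largest integer below $\mu^{h+1}/(3\cdot2^n)$. Then
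$$\dim\overline{\mathcal V_{3k}}\le3\cdot2^nk\mu^h<\mu^n.$$
This set does not depend on $T$, and it is nowhere dense. Choose $T$ outside it with rational coefficients in $(0,1/m)$. Then $G_T$ has rational payoffs and has no exact program with at most $k$ bilinear terms. ∎
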